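# The Price of the Triangle Inequality for Two-Hop Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *hub labeling* stores a list of hub–distance pairs at each node of an $n$-node graph and estimates the distance of two nodes through their best common hub. Lists of polylogarithmic length suffice for stretch $O(\log n)$, but the estimates may violate the triangle inequality. For distances restricted to polylogarithmically many hops, Friedrichs and Lenzen repair such violations at the cost of a factor $1+o(1)$.

We show that no comparable repair exists for short lists. There are sparse graphs on which every hub labeling whose estimates form a metric, and whose lists all have polylogarithmic length, has stretch $2^{(\log n)^{1-o(1)}}$. More generally, lists of length at most $s$ force stretch $n^{\Omega(1/(\log^2 s\,\log\log s))}/O(\log^3 s)$, while $n^{O(1/\log s)}$ is attainable for $s\ge\log^3 n$. Hubs need not be nodes of the graph. The proof combines a spectral argument with the barycenter method from Riemannian geometry.

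The lower bound disappears if lists only have to be short on average. Every graph with polynomially bounded weights embeds with stretch $O(\log^5 n)$ into a graph with additional nodes, $\tilde O(n)$ edges, and shortest path diameter $2$. With polylogarithmic stretch, such a graph can be computed in polylogarithmic depth and near-linear expected work. The low hop emulators of Andoni, Stein, and Zhong, which add no nodes, need $O(\log\log n)$ hops.

## 1 Introduction

Many algorithms that accept approximate distances still need them to form a metric. Sampling the tree embedding of Fakcharoenphol, Rao, and Talwar (FRT) [6] is an example. Friedrichs and Lenzen [8] identify this as the obstacle to combining that embedding with hop sets. They observe that the $h$-hop distances of a graph obey the triangle inequality only if its shortest path diameter (SPD) is at most $h$ [8, Observation 1.1]. They then sample node levels and penalize edges of low level, which gives an implicit complete graph of stretch $1+o(1)$ and SPD $O(\log^2 n)$.

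Their Moore-Bellman-Ford-like (MBF-like) algorithm for sampling trees is efficient because every node holds only a short list of node–distance pairs. When they compute an approximate *metric* with fast query access, however, they write down all $n^2$ distances [8, Section 6]. We ask whether short lists could represent that metric too, with a query answered by a min-plus product of two lists. This is the two-hop case of their repair problem, and it involves three requirements:

1. every list has polylogarithmic length,
2. every pair has polylogarithmic stretch, and
3. the estimates form a metric.

Any two are easy to meet. The ancestor lists of one FRT tree satisfy (1) and (3), but bound the stretch only in expectation. Joining the lists of $O(\log n)$ independent trees gives (1) and (2). The full distance table gives (2) and (3).

**Our Contribution.** We prove that the three requirements are incompatible. The first part of the paper develops the lower bound.

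- Section 2 shows that a metric represented by lists of length at most $s$ has random low-diameter partitions of quality $O(\log s)$.
- Section 3 shows that a metric on the grid $\{0,\dots,N\}^D$ with partitions of quality well below $\sqrt D$ distorts the grid by a power of $N$. The exponent is sharp as $D$ grows.
- Section 4 combines the two. With $\kappa=\gamma\log s$, lists of length at most $s$ whose estimates satisfy the triangle inequality along all sequences up to a factor $\gamma$ have worst-case stretch
$$\Omega(\kappa^{-3})\cdot n^{\Omega(1/(\kappa^2\log 2\kappa))}.$$
Hence (1) and (3) force stretch $2^{(\log n)^{1-o(1)}}$, whereas (1) alone permits $O(\log n)$.

The second part shows how far the lower bound could be strengthened.

- Section 5 attains stretch $\gamma\cdot n^{O(1/\kappa)}$ for $\log^3 n\le s\le n$. For metrics and polylogarithmic $s$ in this range, the logarithm of the optimal stretch is thus determined up to a factor $(\log\log n)^{1+o(1)}$.
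- Section 6 shows that "every list" cannot be replaced by "the average list." For polynomially bounded weights, we construct an embedding with additional nodes, polylogarithmic stretch, $\tilde O(n)$ edges, and SPD $2$. This SPD is optimal, as only complete graphs have SPD $1$.

**Our Approach.** The usual lower bounds for distance labels examine one distance scale. That cannot suffice here, since one scale can be handled with logarithmic stretch. We have to show that the triangle inequality makes the losses at different scales multiply.

To this end we track $D$-dimensional volume. We map the solid cube $[0,N]^D$ to a unit sphere whose coordinates are clusters of nodes. A random partition lets us pass to a sphere of larger clusters. The derivative of this step has constant Frobenius norm, regardless of the number of clusters, so it shrinks volume by $\Omega(\sqrt D)$ per dimension. The clusters grow only by a factor $O(\log s)$. As long as they are smaller than the cube, Brouwer's theorem prevents the volume from becoming too small. For $D\gg\log^2 s$, this is possible only if the clusters were large from the start, which means large stretch.

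### 1.1 Related Work

**Small Shortest Path Diameter.** The closest work to Section 6 is by Andoni, Stein, and Zhong [1]. They construct graphs on the original node set with $\tilde O(n^{1+1/k})$ edges, stretch $\operatorname{poly}(k)$, and SPD $O(\log k)$. Like [8], they use level-dependent penalties. At near-linear size, we reduce their SPD of $O(\log\log n)$ to $2$. Unlike them, we add nodes, as the notion of embedding in [8] permits.

**Hub Labelings.** Cohen, Halperin, Kaplan, and Zwick [5] introduced hub labelings, including hubs outside the graph. Exact labelings can be large even on sparse graphs [10]. Wang [16] proves tight bounds for exact labelings with arbitrary hubs on hypercubes and on grids of fixed dimension.

With stretch, the bunches of Thorup and Zwick [15] give stretch $2k-1$ at list length $\tilde O(n^{1/k})$. Recent lower bounds are due to Kadria and Roditty [9] for sparse graphs, and to Krauthgamer and Petruschka for the hypercube (see the account in [16]). These bounds do not use the triangle inequality of the estimates, so by [15] they cannot exceed $O(\log n)$ at list length $\Theta(\log^2 n)$. We know of no earlier superlogarithmic lower bound for estimates that form a metric.

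The way queries are answered matters. Bourgain's embedding [3] represents an $O(\log n)$-approximate metric by short vectors, but evaluates a norm instead of a min-plus product.

**Partitions and Volume.** Charikar et al. [4] show that the best quality of random partitions of Euclidean $D$-space is $\Theta(\sqrt D)$. Section 3 extends the lower bound to heavily distorted copies of the grid. Feldmann and Filtser [7] construct partitions from small highway dimension, which is a different hypothesis on hubs. The idea of mapping to a Hilbert sphere and bounding the Jacobian of a barycenter map comes from Besson, Courtois, and Gallot [2]. We iterate it over the distance scales, with random partitions supplying the maps.

### 1.2 Notation and Preliminaries

Graphs $G=(V,E,\omega)$ are undirected and connected, with positive weights, $n\ge2$ nodes, and $m$ edges. We write $\operatorname{dist}$ for distances in $G$. Logarithms have base $2$, $\tilde O$ hides factors polylogarithmic in $n$, and w.h.p. means with probability $1-n^{-c}$ for any fixed $c$.

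$\operatorname{SPD}(G)$ is the least $h$ such that any two nodes are joined by a shortest path of at most $h$ edges. An *embedding of stretch $\alpha$* is a graph $H$ on a superset of $V$ with $\operatorname{dist}\le\operatorname{dist}_H\le\alpha\operatorname{dist}$ on $V$.

**Definition 1.1 (Hub Labeling).** Let $P$ be any finite set of *hubs*. A *hub labeling* assigns to each $v\in V$ a list $x_v\in(\mathbb R_{\ge0}\cup\{\infty\})^P$. Its *length* is the number of finite entries. Set $\operatorname{est}(v,v):=0$ and
$$\operatorname{est}(v,w):=\min_{p\in P}\,(x_{vp}+x_{wp})\qquad(v\ne w).$$
The labeling has *stretch* $\alpha$ if $\operatorname{dist}\le\operatorname{est}\le\alpha\operatorname{dist}$. It has *defect* $\gamma\ge1$ if all node sequences $v_0,\dots,v_t$ satisfy
$$\operatorname{est}(v_0,v_t)\le\gamma\sum_{i=1}^t\operatorname{est}(v_{i-1},v_i).$$
A labeling of defect $1$ is called *metric*.

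The *closure* $\rho(v,w)$ of a labeling is the minimum of $\sum_i\operatorname{est}(v_{i-1},v_i)$ over all sequences from $v$ to $w$. For stretch $\alpha$ and defect $\gamma$, it is a metric with
$$\operatorname{dist}\le\rho\le\alpha\operatorname{dist}\qquad\text{and}\qquad\rho\le\operatorname{est}\le\gamma\rho.\tag{1.1}$$

**Observation 1.2.** An embedding $H$ of stretch $\alpha$ with $\operatorname{SPD}(H)\le2$ yields a metric labeling of stretch $\alpha$ in which the list of $v$ has length $\deg_H(v)+1$.

*Proof.* Let $v$ list itself with value $0$ and each neighbor with the weight of the connecting edge. The estimates are the two-hop distances of $H$, which are exact. ∎

## 2 From Short Lists to Random Partitions

A common hub certifies that two nodes are close, but a node may use different hubs for different partners. Choosing among its hubs at random could therefore keep a close pair together with probability only about $1/s$. In this section we raise that probability to $1/2$, while the diameter grows by only $O(\log s)$.

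**Definition 2.1 (Decomposable Metric).** A metric $\rho$ on $V$ is *$\beta$-decomposable* if, for every $R>0$, there is a random partition of $V$ into parts of $\rho$-diameter at most $\beta R$ such that any $v,w$ with $\rho(v,w)\le R$ share a part with probability at least $1/2$.

Fix a labeling of finite stretch, defect $\gamma$, and closure $\rho$, whose lists have length at most $s$. Set
$$t:=\lceil18\ln(s+1)\rceil\qquad\text{and}\qquad\beta:=4\gamma t.\tag{2.1}$$
Fix $R>0$, and call a pair of distinct nodes *close* if their $\rho$-distance is at most $R$. Given nonnegative weights $\mu$ on the close pairs, let $\operatorname{in}(S)$ and $\operatorname{out}(S)$ be the total weight of the pairs with two nodes and with one node in $S$, respectively. Let $U$ be the set of nodes whose weighted degree $\deg(v)$ is positive.

**Lemma 2.2.** If $\mu\ne0$, there is a nonempty $S\subseteq U$ of $\rho$-diameter at most $\beta R$ with $\operatorname{out}(S)\le\operatorname{in}(S)$.

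*Proof.* Consider the sets $\{v\in U\mid x_{vp}\le\gamma tR\}$ for $p\in P$, together with the singletons of $U$. Each node lies in at most $s+1$ of them, and each has diameter at most $2\gamma tR$.

Let $X_0,\dots,X_t$ be the stationary random walk on $U$ with edge weights $\mu$. Then $\rho(X_0,X_t)\le tR$, so $\operatorname{est}(X_0,X_t)\le\gamma tR$ by (1.1). Hence one of our sets contains both $X_0$ and $X_t$. Summing over the sets $C$ gives
$$\sum_C\Pr[X_0,X_t\in C]\ge1\qquad\text{and}\qquad\sum_C\Pr[X_0\in C]\le s+1.$$
Thus some nonempty $C$ satisfies $\Pr[X_t\in C\mid X_0\in C]\ge1/(s+1)$.

Let $W:=\{v\in U\mid\rho(v,C)\le tR\}$. Its diameter is at most $2\gamma tR+2tR\le\beta R$, and a walk starting in $C$ stays in $W$ for $t$ steps. Define the symmetric $W\times W$ matrix $M$ by $M_{vw}:=\mu(v,w)/\sqrt{\deg(v)\deg(w)}$. Let $g_v:=\sqrt{\deg(v)}$ on $C$ and $g_v:=0$ elsewhere. Then
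$$\frac{\langle g,M^tg\rangle}{\langle g,g\rangle}=\Pr[X_t\in C\mid X_0\in C]\ge\frac1{s+1}.$$
The spectral radius $\nu$ of $M$ therefore satisfies $\nu\ge(s+1)^{-1/t}\ge17/18$.

The rest is the standard proof of Cheeger's inequality. By Perron–Frobenius, $M$ has a nonnegative unit eigenvector $h$ for $\nu$. Put $f_v:=h_v/\sqrt{\deg(v)}$ on $W$ and $f_v:=0$ elsewhere. Then $\sum_v\deg(v)f_v^2=1$ and $\sum_{\{v,w\}}\mu(v,w)(f_v\pm f_w)^2=1\pm\nu$. By Cauchy–Schwarz,
$$\sum_{\{v,w\}}\mu(v,w)\,|f_v^2-f_w^2|\le\sqrt{1-\nu^2}\le\frac13.$$
For $0\le\tau<\max_vf_v^2$, the set $S_\tau:=\{v\mid f_v^2>\tau\}\subseteq W$ is nonempty. The left-hand side above equals $\int\operatorname{out}(S_\tau)\,d\tau$, while $\int(2\operatorname{in}(S_\tau)+\operatorname{out}(S_\tau))\,d\tau=1$. Hence some $S=S_\tau$ has $3\operatorname{out}(S)\le2\operatorname{in}(S)+\operatorname{out}(S)$. ∎

**Theorem 2.3.** The closure $\rho$ is $\beta$-decomposable for $\beta$ from (2.1).

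*Proof.* Fix $R$ and $\mu$. While $\mu\ne0$, make the set $S$ from Lemma 2.2 a part, and set $\mu$ to zero on all pairs that meet $S$. Later parts avoid $S$, because its nodes now have degree zero. Make the remaining nodes singletons. Each step keeps at least as much weight inside a part as it cuts, so the partition keeps at least half of the total weight.

This holds for every $\mu$. By the minimax theorem, some distribution on partitions with diameters at most $\beta R$ keeps each close pair together with probability at least $1/2$. ∎

## 3 Decomposable Metrics on the Grid

Throughout this section, $V=\{0,\dots,N\}^D$ with $N\ge1$, and $\rho$ is a $\beta$-decomposable metric on $V$, where $\beta\ge1$ and
$$\|v-w\|_1\le\rho(v,w)\le\alpha\|v-w\|_1.\tag{3.1}$$
We bound $\alpha$ from below. Section 3.1 introduces the maps whose volume we track, Section 3.2 moves them from one scale to the next, and Section 3.3 limits how often this can be done.

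### 3.1 Spherical Maps

For a linear map $L$ from $\mathbb R^D$ to a Euclidean space, let $J(L):=\sqrt{\det L^\top L}$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 3.1.** For every linear map $M$ that can be composed with $L$,
$$J(ML)\le\big(\|M\|_F/\sqrt D\big)^D J(L).$$

*Proof.* Both sides vanish if $L$ has rank less than $D$. Otherwise write $L=OL_0$, where $L_0$ is square and $O$ has orthonormal columns. Then $J(ML)=J(MO)J(L)$. The $D$ eigenvalues of $(MO)^\top MO$ sum to at most $\|M\|_F^2$, and the AM–GM inequality bounds their product. ∎

A *cell* is a closed unit cube in $[0,N]^D$ with corners in $V$.

**Definition 3.2 (Spherical Map).** A *spherical map* consists of a finite set $I$, an *anchor* $c(a)\in V$ for each $a\in I$, and a continuous map $F\colon[0,N]^D\to\mathbb R^I$ that is smooth on each cell and satisfies $\|F(x)\|_2=1$ for all $x$.

- It has *width* $r$ if, for every cell $Q$ and $x\in Q$, the corners of $Q$ and the anchors $c(a)$ with $F(x)_a\ne0$ together have $\rho$-diameter at most $r$.
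- It has *expansion* $\eta$ if $J(F'(x))\le\eta^D$ in the interior of every cell.

**Lemma 3.3.** There is a spherical map of width $\alpha D$ and expansion $\pi/2$.

*Proof.* Let $I:=V$ and $c(v):=v$. Define $F(x)_v:=\prod_{j=1}^D\varphi(x_j-v_j)$, where $\varphi(z):=\cos(\pi z/2)$ for $|z|\le1$ and $\varphi(z):=0$ otherwise. This map is continuous. On a cell it is supported on the corners, so (3.1) gives the width.

If $z\in[0,1]^D$ is the position of $x$ within the cell, then $F(x)$ is the tensor product of the unit vectors $(\cos(\pi z_j/2),\sin(\pi z_j/2))$. Hence it is a unit vector, and its $D$ partial derivatives are pairwise orthogonal with norm $\pi/2$. ∎

### 3.2 Coarsening

The squared coordinates of $F(x)$ form a probability distribution on anchors that are close to each other. We replace each anchor by a vector describing its random part, and average.

**Lemma 3.4.** If there is a spherical map of width $r$ and expansion $\eta$, there is one of width $3\beta r$ and expansion $\eta\sqrt{8/D}$.

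*Proof.* Let $\Pi$ be the random partition from Definition 2.1 for $R=r$. Let $\hat I$ consist of the nonempty subsets of $V$ of diameter at most $\beta r$, and anchor each of them at one of its members. For $v\in V$, define $\psi(v)\in\mathbb R^{\hat I}$ by
$$\psi(v)_S:=\begin{cases}\sqrt{\Pr[S\in\Pi]}&\text{if }v\in S,\\0&\text{otherwise.}\end{cases}$$
Then $\langle\psi(v),\psi(w)\rangle$ is the probability that $v$ and $w$ share a part. In particular, $\|\psi(v)\|_2=1$.

Let $(I,c,F)$ be the given map, and for $y\in\mathbb R^I$ put
$$b(y):=\sum_{a\in I}y_a^2\,\psi(c(a)).$$
If $y=F(x)$, any two anchors in the support of $y$ are within distance $r$. Therefore
$$\|b(y)\|_2^2=\sum_{a,a'}y_a^2y_{a'}^2\,\langle\psi(c(a)),\psi(c(a'))\rangle\ge\frac12.$$
Thus $\hat F(x):=b(F(x))/\|b(F(x))\|_2$ is well defined, continuous, and smooth on each cell.

*Width.* If $\hat F(x)_S\ne0$, then $S$ contains an anchor $c(a)$ with $F(x)_a\ne0$. The anchor of $S$ is within $\beta r$ of $c(a)$. So $\hat F$ has width $r+2\beta r\le3\beta r$.

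*Expansion.* The columns of $b'(y)$ are $2y_a\psi(c(a))$, so $\|b'(y)\|_F=2$ at every unit vector $y$. The derivative of $z\mapsto z/\|z\|_2$ has operator norm at most $1/\|z\|_2$, which is at most $\sqrt2$ at $z=b(F(x))$. Hence $\hat F'(x)=MF'(x)$ with $\|M\|_F\le\sqrt8$, and Lemma 3.1 applies. ∎

### 3.3 Bounding the Distortion

A spherical map of small width still determines the position of $x$ approximately. This requires a minimum amount of volume.

**Lemma 3.5.** If a spherical map has width $N/4$ and expansion $\eta$, then $\eta\ge\sqrt D/N$.

*Proof.* Define $\Phi\colon[0,N]^D\to\mathbb R^D$ by $\Phi(x):=\sum_aF(x)_a^2\,c(a)$. Suppose $F(x)_a\ne0$. By (3.1), $c(a)$ is within $\ell_1$-distance $N/4$ of all corners of a cell containing $x$. By convexity,
$$\|c(a)-x\|_2\le\|c(a)-x\|_1\le N/4.\tag{3.2}$$
Consequently $\|\Phi(x)-x\|_2\le N/4$. For each $z\in[N/4,3N/4]^D$, the continuous map $x\mapsto z+x-\Phi(x)$ thus sends $[0,N]^D$ into itself. It has a fixed point by Brouwer's theorem, and there $\Phi(x)=z$. So the image of $\Phi$ has volume at least $(N/2)^D$.

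Fix $x_0$ in the interior of a cell. As $F(x)$ is a unit vector, $\Phi(x)=x_0+\sum_aF(x)_a^2\,(c(a)-x_0)$ for all $x$. Hence $\Phi'(x_0)=MF'(x_0)$, where $M$ has columns $2F(x_0)_a(c(a)-x_0)$. By (3.2), $\|M\|_F\le N/2$. Lemma 3.1 and the area formula, applied to each of the $N^D$ cells, give
$$\Big(\frac N2\Big)^D\le\int_{[0,N]^D}J(\Phi'(x))\,dx\le N^D\Big(\frac{N\eta}{2\sqrt D}\Big)^D.$$
Taking $D$-th roots proves the claim. ∎

**Theorem 3.6.** Let $D>8$ and $\beta\ge1$. Every $\beta$-decomposable metric on $\{0,\dots,N\}^D$ that satisfies (3.1) has
$$\alpha\ge\frac{N^{1-\theta}}{12\beta D},\qquad\text{where }\theta:=\frac{\log(3\beta)}{\log\sqrt{D/8}}.$$

*Proof.* The claim is immediate if $\alpha D>N/4$. Otherwise let $T\ge0$ be the largest integer with $\alpha D(3\beta)^T\le N/4$, and let $q:=\sqrt{D/8}$. Lemma 3.3 and $T$ applications of Lemma 3.4 yield a spherical map of width $N/4$ and expansion $(\pi/2)q^{-T}$.

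By Lemma 3.5, $q^T\le\pi N/(2\sqrt D)\le N$. Hence $(3\beta)^T=q^{\theta T}\le N^\theta$. The maximality of $T$ now gives
$$N/4<\alpha D(3\beta)^{T+1}\le3\alpha\beta DN^\theta.\qquad∎$$

**Remark 3.7.** The exponent is sharp for large $D$. Euclidean metrics in dimension $D$ are $O(\sqrt D)$-decomposable [4]. For fixed $0<\vartheta<1$, the metric $\|v-w\|_2^\vartheta$ is therefore $O(D^{\vartheta/2})$-decomposable. A multiple of it satisfies (3.1) with $\alpha\le DN^{1-\vartheta}$, and the corresponding $\theta$ tends to $\vartheta$ as $D\to\infty$.

## 4 The Lower Bound

It remains to choose the dimension just large enough for Theorem 3.6 to apply to the partitions of Theorem 2.3.

**Theorem 4.1.** There is a constant $c>0$ with the following property. Let $n,s\ge2$, $\gamma\ge1$, and $\kappa:=\gamma\log s$. There is an unweighted $n$-node graph of maximum degree $O(\kappa^2)$ on which every hub labeling of defect $\gamma$, with all lists of length at most $s$, has stretch
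$$\alpha\ge c\,\kappa^{-3}\,n^{c/(\kappa^2\log2\kappa)}.$$

*Proof.* Take $\beta\in\Theta(\kappa)$ from (2.1) and $D:=\lceil288\beta^2\rceil$. It suffices to show
$$\alpha\ge\frac{n^{1/(D\log6\beta)}}{24\beta D}.\tag{4.1}$$
If $n^{1/D}<4$, the right-hand side is less than $1$, and a path will do.

Otherwise let $N:=\lfloor n^{1/D}\rfloor-1\ge n^{1/D}/2$. Take the grid graph on $\{0,\dots,N\}^D$ and attach a path to one corner to reach $n$ nodes. The distance of two grid nodes is their $\ell_1$-distance. Restricting a labeling to the grid preserves the bounds on its stretch, defect, and list length.

The closure of the restricted labeling satisfies (3.1) by (1.1), and it is $\beta$-decomposable by Theorem 2.3. Since $\sqrt{D/8}\ge6\beta$, we have $1-\theta\ge1/\log6\beta$ in Theorem 3.6. This gives (4.1). ∎

**Corollary 4.2.** Fix a constant $C\ge1$. For each of the following statements and all large $n$, there is an unweighted $n$-node graph with $\tilde O(n)$ edges on which it holds.

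1. Every metric labeling with all lists of length at most $\log^Cn$ has stretch $n^{\Omega(1/((\log\log n)^2\log\log\log n))}$.
2. Every metric labeling of stretch $\log^Cn$ has a list of length $2^{\Omega(\sqrt{\log n}/\log\log n)}$. In every embedding of this stretch and SPD at most $2$, some original node has degree $2^{\Omega(\sqrt{\log n}/\log\log n)}$.
3. Every labeling whose stretch and list lengths are at most $\log^Cn$ has defect $\Omega(\sqrt{\log n}/(\log\log n)^2)$.

*Proof.* For (1), apply Theorem 4.1 with $\kappa=C\log\log n$. For the other statements, let $\kappa=c'\sqrt{\log n}/\log\log n$. If $c'>0$ is small enough in terms of $C$, the bound of Theorem 4.1 exceeds $\log^Cn$. Choosing $\gamma=1$ and using Observation 1.2 gives (2). Choosing $s=\log^Cn$ gives (3). ∎

## 5 Short Lists at Every Node

We complement Theorem 4.1 by applying the level penalties of [8] to the bunches of Thorup and Zwick [15]. The penalties turn the minimum over *all* hubs into a metric. They also make a hub outside a bunch nearly useless, since a hub of higher level can replace it.

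**Theorem 5.1.** For every integer $1\le k\le n$ and every $\gamma\ge1$, each graph has a hub labeling of defect $\gamma$ and stretch $\gamma(1+2/\gamma)^{k-1}$ in which all lists have length $O(kn^{1/k}\log n)$. In particular, it has a metric labeling of stretch $3^{k-1}$ with such lists.

*Proof.* Start with all nodes at level $0$. For $i=0,\dots,k-2$, promote each node of level $i$ to level $i+1$ independently with probability $n^{-1/k}$. Let $\lambda(p)$ be the final level of $p$, and let $\pi(p):=(1+2/\gamma)^{k-1-\lambda(p)}$.

The *bunch* of $v$ consists of the nodes $p$ such that no node of level above $\lambda(p)$ is within distance $\operatorname{dist}(v,p)$ of $v$. The list of $v$ contains these nodes, with $x_{vp}:=\pi(p)\operatorname{dist}(v,p)$.

For $i<k-1$, order the nodes that reach level $i$ by distance from $v$. The members of the bunch with level $i$ precede the first promoted node, so w.h.p. there are $O(n^{1/k}\log n)$ of them. By Chernoff's bound, the same estimate holds for all of level $k-1$. Fix an outcome for which these bounds hold at all nodes.

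Define $\ell(p):=\operatorname{dist}(v,p)+\operatorname{dist}(p,w)$ and $\sigma(v,w):=\min_{p\in V}\pi(p)\ell(p)$. Then
$$\operatorname{dist}\le\sigma\le(1+2/\gamma)^{k-1}\operatorname{dist},$$
where the upper bound follows from $p=v$.

To see that $\sigma$ is a metric, let $p$ attain $\sigma(u,v)$ and let $p'$ attain $\sigma(v,w)$. By symmetry, assume $\pi(p)\le\pi(p')$. Using $p$ for the pair $u,w$ gives
$$\sigma(u,w)\le\sigma(u,v)+\pi(p)\operatorname{dist}(v,w)\le\sigma(u,v)+\sigma(v,w).$$

Clearly $\sigma\le\operatorname{est}$. We show $\operatorname{est}\le\gamma\sigma$, which implies the claimed defect and stretch. Let $p_0$ attain $\sigma(v,w)$. Suppose $p_j$ is missing from one of the two bunches, say that of $v$. Then some $p_{j+1}$ of higher level has $\operatorname{dist}(v,p_{j+1})\le\operatorname{dist}(v,p_j)$. It follows that $\operatorname{dist}(p_{j+1},w)\le\operatorname{dist}(p_j,w)+2\operatorname{dist}(v,w)$, and hence $\ell(p_{j+1})\le\ell(p_j)+2\ell(p_0)$.

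As the levels increase, we reach a node $p_j$ in both bunches. By Bernoulli's inequality,
$$\operatorname{est}(v,w)\le\frac{1+2j}{(1+2/\gamma)^j}\,\sigma(v,w)\le\frac{1+2j}{1+2j/\gamma}\,\sigma(v,w)\le\gamma\,\sigma(v,w).\qquad∎$$

**Corollary 5.2.** For large $n$, $\log^3n\le s\le n$, and $\gamma\ge1$, each graph has a labeling of defect $\gamma$ and stretch $\gamma\cdot n^{O(1/(\gamma\log s))}$ with all lists of length at most $s$.

*Proof.* Take $k=\lceil4\log n/\log s\rceil$. The lists have length $O(s^{1/4}\log^2n)$, which is at most $s$. ∎

## 6 Shortest Path Diameter Two at Near-Linear Size

Lemma 2.2 uses the bound on the list length under arbitrary weights, which may concentrate on a few nodes. We now show that the lower bound depends on this.

We cluster the graph at every scale and interpolate between clusters near their boundaries. As in the Ramsey partitions of Mendel and Naor [11], a typical node is far from the boundaries at all scales. A node near $j$ boundaries receives a list that is longer by a factor $O(\log n)^j$, but such nodes are rare enough to pay for it.

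As in [8], we assume that the ratio of the largest to the smallest edge weight is polynomial in $n$. Scale the weights and fix an integer $K\in O(\log n)$ such that $K\ge\log n$ and $1\le\operatorname{dist}(v,w)\le2^K$ for $v\ne w$. Set
$$B:=K+2,\qquad\varepsilon:=\frac1{2B^3},\qquad\Gamma:=\frac{20K}\varepsilon\in O(\log^4n).$$

### 6.1 Sparse Coordinates

We use the exponential shifts of Miller, Peng, and Xu [13]. For each scale $i\in\{0,\dots,K\}$ and each *center* $c\in V$, draw an independent exponential variable $E_{ic}$ of mean $1$. The *score* of $c$ at node $v$ and scale $i$ is
$$E_{ic}-10K\operatorname{dist}(v,c)/2^i.$$
The center of highest score, almost surely unique, is the *winner*. Let $g_{ic}(v)$ be the winner's score minus that of $c$, and call $c$ *active* if $g_{ic}(v)<\varepsilon$. Define the vector $z(v)$ by
$$z(v)_{ic}:=\big\lceil2^i\max\{0,\,1-g_{ic}(v)/\varepsilon\}\big\rceil\in\{0,\dots,2^i\}.$$
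A coordinate is nonzero exactly if its center is active, and the winner's coordinate is $2^i$. Let $j_i(v)$ count the active centers at scale $i$ other than the winner, and let $j(v):=\sum_ij_i(v)$.

**Lemma 6.1.** With probability at least $1/2$,
$$\max_{i,c}E_{ic}\le4K\qquad\text{and}\qquad\sum_{v\in V}B^{2j(v)}\le10n.\tag{6.1}$$

*Proof.* The first condition fails with probability at most $(K+1)ne^{-4K}<0.1$.

For the second, we first show $\Pr[j_i(v)\ge j]\le\varepsilon^j$ for $1\le j<n$, following [12]. Condition on the set of the $j$ centers of highest score and on the scores of all other centers. Let $\tau$ be the largest of the latter. The top $j$ scores are then independent shifted exponentials, each conditioned to exceed $\tau$. By memorylessness, each is below $\tau+\varepsilon$ with probability at most $1-e^{-\varepsilon}\le\varepsilon$. The event $j_i(v)\ge j$ requires this of all of them.

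Hence $\mathbb E[B^{2j_i(v)}]\le\sum_{j\ge0}(\varepsilon B^2)^j\le1+1/B$. The scales are independent, so $\mathbb E[B^{2j(v)}]\le e$. By Markov's inequality, the second condition fails with probability at most $e/10$. ∎

Assume (6.1) from now on. It implies $j(v)\le K+4$, so each $z(v)$ has at most $2K+5$ nonzero coordinates.

**Lemma 6.2.** Let $v\ne w$.

1. If $\operatorname{dist}(v,w)\ge2^i$, no center is active for both $v$ and $w$ at scale $i$.
2. If $\Gamma\operatorname{dist}(v,w)<2^i$, the winner of $v$ at scale $i$ is active for $w$.
3. $\operatorname{dist}(v,w)\le\|z(v)-z(w)\|_1\le O(\log^5n)\operatorname{dist}(v,w)$.

*Proof.* (1) The center $v$ has nonnegative score at $v$, so every active center $c$ has score above $-1$. By (6.1), $10K\operatorname{dist}(v,c)/2^i<4K+1\le5K$, that is, $\operatorname{dist}(v,c)<2^{i-1}$. The same holds for $w$, so a common active center would imply $\operatorname{dist}(v,w)<2^i$.

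(2) Each score is $(10K/2^i)$-Lipschitz in the node, and so is their maximum. Hence $|g_{ic}(v)-g_{ic}(w)|\le\varepsilon\Gamma\operatorname{dist}(v,w)/2^i$, which is less than $\varepsilon$ by assumption.

(3) By the same Lipschitz bound, each coordinate differs by at most $\Gamma\operatorname{dist}(v,w)+1\le2\Gamma\operatorname{dist}(v,w)$. Only $O(K)$ coordinates differ, which gives the upper bound. For the lower bound, let $i:=\lfloor\log\operatorname{dist}(v,w)\rfloor$. By (1), the winners of $v$ and $w$ at scale $i$ are distinct, and each contributes $2^i$. ∎

### 6.2 The Graph $H$

We represent the $\ell_1$-distances of the vectors $z(v)$ exactly by a product of search trees, in the manner of the labelings of grids in [5].

Arrange $\{0,\dots,2^i\}$ in a binary search tree as follows. The root is $0$, its only child is $2^i$, and below $2^i$ hangs the balanced search tree on $\{1,\dots,2^i-1\}$. This tree has three properties:

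- every value has at most $B$ ancestors, including itself;
- the lowest common ancestor of two values lies between them; and
- the lowest common ancestor of a set containing $2^i$ is $0$ if the set contains $0$, and is $2^i$ otherwise.

Use this tree for all coordinates of scale $i$. Write $y\preceq y'$ if each coordinate of $y$ is an ancestor of the corresponding coordinate of $y'$. Let $y\wedge y'$ be the coordinatewise lowest common ancestor, and let $z(U):=\bigwedge_{u\in U}z(u)$.

**Definition 6.3.** The nodes of $H$ are the vectors $z(U)$ for nonempty $U\subseteq V$, and $v\in V$ is identified with $z(v)$. Distinct nodes $y\preceq y'$ are joined by an edge of weight $\|y-y'\|_1$.

There are exponentially many sets $U$, but they produce few vectors. Let $C(v)$ consist of $z(v)$ and all vectors $y\preceq z(v)$ for which there is an $a\in\{0,\dots,K\}$ with the following property: at the coordinate of the scale-$i$ winner of $v$, the value of $y$ is $0$ if $i\le a$, and is $2^i$ if $i\ge a+1+\log\Gamma$.

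**Lemma 6.4.** Every node $y\preceq z(v)$ of $H$ belongs to $C(v)$, and $\sum_v|C(v)|^2\in O(n\log^{10}n)$.

*Proof.* Write $y=z(U)$. As $y\preceq z(v)$, adding $v$ to $U$ does not change $y$, so assume $v\in U$. If $U=\{v\}$, we are done. Otherwise let $\Delta:=\max_{u\in U}\operatorname{dist}(v,u)$ and $a:=\lfloor\log\Delta\rfloor$.

If $i\le a$, then by Lemma 6.2(1) the winner of $v$ is inactive for some $u\in U$, so its coordinate in $y$ is $0$. If $i\ge a+1+\log\Gamma$, then $2^i>\Gamma\Delta$. By Lemma 6.2(2), the winner is active for all of $U$, so its coordinate is $2^i$. Thus $y\in C(v)$.

Given $a$, at most $\lceil\log\Gamma\rceil$ winner coordinates are undetermined, each with two possible values. Each of the other $j(v)$ active coordinates has at most $B$ possible values, and all inactive coordinates are zero. Therefore $|C(v)|\le2B\Gamma\cdot B^{j(v)}$, and (6.1) gives $\sum_v|C(v)|^2\le40B^2\Gamma^2n$. ∎

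**Theorem 6.5.** Every graph with polynomially bounded weight ratio has an embedding $H$ of stretch $O(\log^5n)$ with $O(n\log^{10}n)$ edges and $\operatorname{SPD}(H)\le2$. It also has a metric hub labeling of the same stretch with average list length $O(\log^5n)$.

*Proof.* Let $y,y'$ be any nodes of $H$. Every path between them has weight at least $\|y-y'\|_1$. The vector $y\wedge y'$ is a node of $H$ that is equal or adjacent to each of them. It lies between them in every coordinate, so the route through it has weight exactly $\|y-y'\|_1$. Hence $\operatorname{SPD}(H)\le2$, and Lemma 6.2(3) gives the stretch.

For each edge $y\preceq y'$ there is a $v\in V$ with $y'\preceq z(v)$. Both endpoints then lie in $C(v)$, so Lemma 6.4 bounds the number of edges.

Finally, let $v$ list the nodes $y\preceq z(v)$ with values $\|y-z(v)\|_1$. By the first paragraph, $\operatorname{est}(v,w)=\|z(v)-z(w)\|_1$, which is a metric. By Cauchy–Schwarz and Lemma 6.4, the total list length is $O(n\log^5n)$. ∎

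### 6.3 Parallel Construction

The coordinates can be computed by an MBF-like algorithm, provided the input already has small SPD. We obtain such an input from [1, Theorem 1.2] with $k\in\Theta(\log n)$. For polynomially bounded integer weights, that theorem computes a graph $G'$ on $V$ of polylogarithmic stretch, SPD $O(\log\log n)$, and expected size $\tilde O(n)$, using polylogarithmic depth and $\tilde O(m)$ expected work. We use the model of computation of [8] and count drawing an exponential variable as one operation.

**Corollary 6.6.** Given a graph with polynomially bounded weight ratio, we can w.h.p. compute an embedding of polylogarithmic stretch with $\tilde O(n)$ edges and SPD at most $2$, using polylogarithmic depth and $\tilde O(m)$ expected work.

*Proof.* Scale the weights to be at least $1$ and round them up, which costs a factor $2$. Compute $G'$ and apply the construction above to its distances.

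Draw the shifts and check the first condition of (6.1). For each scale $i$, initialize each center $c$ with the value $2^i(4K-E_{ic})/(10K)\ge0$ for itself. Run $O(\log\log n)$ iterations on $G'$ of the MBF-like algorithm whose filter keeps the $K+6$ smallest entries [8, Example 3.2]. Every node thereby learns its $K+6$ highest scores, or all scores if there are fewer.

If some node finds $K+6$ active centers at one scale, then (6.1) fails. Otherwise all $z(v)$ and $j(v)$ are known, and we can test (6.1). By Lemma 6.1, one of $O(\log n)$ parallel trials succeeds w.h.p.

For that trial, enumerate the sets $C(v)$ in sparse representation. Sort their members to obtain the nonempty sets $U_y:=\{v\mid y\in C(v)\}$. A listed vector $y$ is a node of $H$ if and only if $y=z(U_y)$. Indeed, $y\preceq z(U_y)$ always holds. If $y=z(U)$, then $U\subseteq U_y$ by Lemma 6.4, so also $z(U_y)\preceq y$.

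The edges are found by comparing all pairs of nodes within each $C(v)$. By Lemma 6.4, these steps take $\tilde O(n)$ work and polylogarithmic depth. ∎

## 7 Conclusion

For two-hop distances with polylogarithmic lists at every node, the triangle inequality raises the worst-case stretch from $O(\log n)$ to $2^{(\log n)^{1-o(1)}}$. The bound concerns the lists themselves, so it applies to any algorithm that produces them, MBF-like or not. If a few nodes may hold long lists, then polylogarithmic stretch, near-linear size, and SPD $2$ are attainable together for polynomially bounded weights.

Our bounds do not match. For metric labelings, the exponent of $n$ lies between $\Omega(1/(\log^2s\,\log\log s))$ and $O(1/\log s)$. In particular, Theorem 4.1 says nothing for $s=n^{1/k}$ with constant $k$, and we do not know whether the stretch must then be exponential in $k$. By Remark 3.7, a proof would need more than decomposability. We also leave open whether Theorem 6.5 holds without additional nodes, or with stretch $O(\log n)$. Finally, the hop sets of [14] motivate asking how much more the triangle inequality costs than approximation alone for each fixed number of hops beyond two.
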